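# Exact Limits of Estimation without Estimating a Multivariate Nonignorable Missingness Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data in which any number of variables are nonignorably missing, and in which the only knowledge of the mechanism is a graph listing what each missingness indicator may depend on. We determine what can be estimated uniformly over all such mechanisms. For any class of smooth complete-data densities, uniformly consistent estimation is possible exactly when the target is stably identified after each continuous variable is allowed to confound the indicators it affects. For parametric models with a continuous covariate that may affect every indicator, we find the exact local minimax bound. It is attained by available-case estimating functions that are unbiased under every mechanism, and it can be infinite when the classical efficiency bound is finite. For nonparametric models, we give a necessary and sufficient graphical condition for estimating a given regression, and a root-$N$ estimator whenever the condition holds.

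## 1 Introduction

Much of the appeal of ignorable missingness (Rubin, 1976) is that the analyst does not have to model the missingness mechanism. This matters even more for nonignorable missingness, where a model for the mechanism involves values that were never seen.

With one incomplete outcome, a shadow variable can restore identifiability (d'Haultfoeuille, 2010; Wang et al., 2014) and can also remove the need for such a model. Tang et al. (2003) eliminated the mechanism through a pseudolikelihood. Zhao and Ma (2019), whose paper is our starting point, showed that the efficient score keeps mean zero under an arbitrary working mechanism. Tian, Zeng and Zhao later attained the efficiency bound with a sieve.

With several incomplete variables, assumptions are usually encoded in a graph. The literature has concentrated on identification (Mohan et al., 2013; Bhattacharya et al., 2019; Nabi et al., 2020), and the resulting estimators fit the propensities (Malinsky et al., 2022; Guo and Nabi, 2026). Morikawa et al. (2026) study a weakening of missingness at random under which the usual procedures remain valid. These results do not say when the mechanism can be bypassed in a given graph, or at what cost.

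We answer this question in three forms.

1. Theorem 1 treats every graph and every class of smooth densities. Leaving the propensities unspecified has the same effect on uniform consistency as adding certain hidden common causes of the indicators.
2. Theorem 2 gives the exact information bound for parametric models when a continuous covariate may affect all indicators. It is a converse to the construction of Zhao and Ma: locally, no procedure improves on the best estimating function that is unbiased for every mechanism.
3. Theorems 3 and 4 give a dichotomy for every graph and every regression when the complete-data law is nonparametric. Either a sequential calibration estimator converges at rate $N^{-1/2}$ uniformly over all mechanisms, or no estimator is uniformly consistent.

Several ideas are borrowed. Hiding randomness in the fine structure of a continuous variable goes back to Robins and Ritov (1997); see also Shah and Peters (2020). The link between convex nuisance spaces and unbiased estimating functions is due to Bickel (1982) and Amari and Kawanabe (1997). Our product perturbations resemble those of Evans (2018), and our recursion over components resembles that of Tian and Pearl (2002). Counterexamples to identification are propagated along paths in arXiv:2612.11242. Our estimator combines calibration (Deville and Särndal, 1992) with sample splitting and series inversion of a Gram matrix (Liu et al., 2017; Newey and Robins, 2018).

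Section 2 fixes notation and gives the general principle. Section 3 treats parametric models with a common covariate, and Section 4 treats general graphs. Section 5 contains examples and Section 6 a discussion. All proofs are in the Appendix.

## 2 Notations and Assumptions

Let $X=(X_1,\dots,X_k)$ be the complete data and $R_j$ the indicator that $X_j$ is observed. The incomplete variables are indexed by a nonempty set $M$, and $R_j\equiv1$ for $j\notin M$. We observe $N$ independent copies of $O=\{R,(X_j:R_j=1)\}$. Write $R_A=\prod_{j\in A}R_j$.

The graph assigns three sets to each $j\in M$:

- the variables $\mathrm{pa}(j)$ that $R_j$ may depend on, possibly including $j$;
- the indicators $\mathrm{rp}(j)\subset M$ that it may depend on, where this relation is acyclic;
- its hidden causes $H(j)$.

These sets are empty for $j\notin M$. Let $\mathrm{pa}(A)=\bigcup_{j\in A}\mathrm{pa}(j)$, and let $\mathrm{An}(A)$ be $A$ together with its ancestors under $\mathrm{rp}$. A set is *ancestral* if $\mathrm{An}(A)=A$.

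The hidden causes $\xi_1,\xi_2,\dots$ are independent uniform variables, independent of $X$. A mechanism has the form
$$
\mathrm{pr}(R=r\mid X=x)=E_\xi\prod_{j\in M}\pi_j^{r_j}(1-\pi_j)^{1-r_j},\qquad \pi_j=\pi_j(x_{\mathrm{pa}(j)},r_{\mathrm{rp}(j)},\xi_{H(j)}).
$$
Fix $\delta\in(0,1)$. The class $\mathcal M$ consists of all measurable propensities with $\pi_j\ge\delta$ whenever $r_{\mathrm{rp}(j)}=\mathbf 1$. Thus complete cases have positive probability, and dropout is allowed. We write $P_{f,\pi}$ for the law of $O$ when $X$ has density $f$.

Now attach a further independent uniform variable $\zeta_a$ to each $X_a$. The *augmented class* $\mathcal M^+$ is defined like $\mathcal M$, except that $\pi_j$ may also depend on $\zeta_{\mathrm{pa}(j)}$. Indicators with a common parent are then confounded.

**Lemma 1.** *Let $\pi\in\mathcal M^+$, and suppose that $X_a$ has a bounded density on $[0,1]$ whenever $\pi$ uses $\zeta_a$. For every $N$ and every statistic $0\le G\le1$,*
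$$E_{f,\pi}G\le\sup_{\pi'}E_{f,\pi'}G,$$
*where $\pi'\in\mathcal M$ ranges over the mechanisms obtained by replacing each $\zeta_a$ with a step function of $x_a$.*

Fix $s>0$ and $B>1$. Let $\mathcal F_s$ be the densities on $[0,1]^k$ with $f\ge1/B$ and Hölder norm $\|f\|_{C^s}\le B$. For any $\mathcal F\subset\mathcal F_s$ and any bounded functional $\vartheta$ on $\mathcal F$, define
$$
\omega(t)=\sup\{|\vartheta(f)-\vartheta(f')|:\ f,f'\in\mathcal F,\ \pi,\pi'\in\mathcal M^+,\ \mathrm{TV}(P_{f,\pi},P_{f',\pi'})\le t\}.
$$

**Theorem 1.** *If $\omega(t)\to0$ as $t\to0$, then some estimator of $\vartheta$ is consistent uniformly over $\mathcal F\times\mathcal M$. Otherwise there is $\epsilon>0$ such that, for every $N$ and every estimator,*
$$\sup_{\mathcal F\times\mathcal M}\mathrm{pr}\{|\widehat\vartheta-\vartheta(f)|\ge\epsilon\}\ge1/2.$$

## 3 Parametric Models with a Common Covariate

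In this section the variables may be discrete or unbounded. We assume the following.

- **(A1)** A subvector $U$ of $X$ is always observed and belongs to $\mathrm{pa}(j)$ for every $j\in M$. Its first coordinate has a bounded density on $[0,1]$.
- **(A2)** The law of $U$ does not involve $\beta\in\mathbb R^p$. The other variables follow a model $f(x\mid u;\beta)$, and the joint model is differentiable in quadratic mean at an interior point $\beta_0$, with score $\dot\ell$.
- **(A3)** The propensities of $\pi^0\in\mathcal M$ take values in a compact subset of $(\delta,1)$.

### 3.1 Estimation Procedure

By Möbius inversion, every function of $O$ can be written uniquely as
$$\psi=\sum_{A\subset M}R_A\psi_A,$$
where $\psi_A$ depends only on $X_A$ and the always observed variables. Let $X_{(A)}$ consist of $U$ and the variables in $\mathrm{pa}\{\mathrm{An}(A)\}$. Define
$$
\mathcal N_\beta=\Big\{\sum_{A\subset M}R_A\psi_A:\ E_\beta\psi_A^2<\infty,\ E_\beta(\psi_A\mid X_{(A)})=0\text{ for all }A\Big\}.
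$$
Since $E(R_A\mid X)$ is a function of $X_{(A)}$, every $\psi\in\mathcal N_\beta$ has mean zero under every mechanism in $\mathcal M$ and every law of $U$. This suggests the following procedure.

**Algorithm 1**

- **Step 1.** Choose a working mechanism $\pi^*$ satisfying (A3).
- **Step 2.** Under $(\beta,\pi^*)$, project the observed-data score for $\beta$ onto $\mathcal N_\beta$. Call the result $\mathbf S^*_{\rm eff}(O;\beta)$.
- **Step 3.** Solve $\sum_{i=1}^N\mathbf S^*_{\rm eff}(O_i;\beta)=0$.

### 3.2 Theoretical Property

Under $(\beta_0,\pi^0)$, let $\mathbf S=E(\dot\ell\mid O)$, let $\mathbf S_{\rm eff}$ be its projection onto $\mathcal N_{\beta_0}$, and let $\mathcal I=\mathrm{var}(\mathbf S_{\rm eff})$. For $\mathbf v\ne0$, put $\sigma^2=\mathbf v^{\rm T}\mathcal I^-\mathbf v$ if $\mathbf v$ is in the range of $\mathcal I$, and $\sigma=\infty$ otherwise.

Let $\mathcal M(\epsilon)$ be the members of $\mathcal M$ whose propensities are uniformly within $\epsilon$ of those of $\pi^0$. Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Define
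$$
\mathcal R_N(T_N;b,\epsilon)=\sup_{\|\beta-\beta_0\|\le b/\sqrt N,\ \pi\in\mathcal M(\epsilon)}E_{\beta,\pi}\,w\{\sqrt N(T_N-\mathbf v^{\rm T}\beta)\}.
$$
Below, $Z$ is standard normal, and $Ew(\sigma Z)$ means $\sup w$ when $\sigma=\infty$.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) For every sequence of estimators $T_N$ and every $\epsilon>0$,*
$$\lim_{b\to\infty}\liminf_{N\to\infty}\mathcal R_N(T_N;b,\epsilon)\ge Ew(\sigma Z).$$

*(ii) Suppose $\sigma<\infty$, and let $T_N=\mathbf v^{\rm T}\{\beta_0+\mathcal I^-N^{-1}\sum_i\mathbf S_{\rm eff}(O_i)\}$. Then $\mathcal R_N(T_N;b,\epsilon_N)\to Ew(\sigma Z)$ for every $b$ and every $\epsilon_N\to0$.*

**Remark 1.** The lower bound applies even to an analyst who knows every propensity to within $\epsilon$. The space $\mathcal N_\beta$ involves the graph only through the sets $X_{(A)}$. Conditional independence among the indicators therefore adds no usable information, although it is the basis of many identification results.

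**Remark 2.** The statistic in (ii) is the linearization of Algorithm 1 at $\beta_0$, with $\pi^*=\pi^0$. To pass to an exact root of Step 3 one needs the usual conditions for estimating equations, namely smoothness in $\beta$, a nonsingular derivative and a consistent root. We do not claim that these hold for every model.

## 4 Nonparametric Models under a General Graph

We now drop (A1)–(A3) and take $f\in\mathcal F_s$. The target is the regression of $X_S$ on $X_T$, where $S\ne\emptyset$ and $T$ are disjoint. The choice $T=\emptyset$ gives a marginal law.

Two indices are *linked* if their indicators share a parent variable or a hidden cause. Connectedness and components always refer to links. A *cluster* is a nonempty connected set $C$ with
$$C\subset\mathrm{An}\{\mathrm{pa}(C)\}.$$
A variable that affects its own indicator is the simplest example.

Let $D_0=S\cup T$, $D_{l+1}=D_l\cup\mathrm{pa}\{\mathrm{An}(D_l)\}$, $D=\bigcup_lD_l$ and $V=\mathrm{An}(D)$. Then $V$ is the smallest ancestral set that contains $S\cup T$ and its own parents. Let $K$ be the union of all clusters contained in $V$. Our criterion is
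$$
\mathrm{pa}(K)\subset T.\tag{4.1}
$$

### 4.1 Estimation Procedure

Put $m_A(x)=E_\xi\prod_{j\in A\cap M}\pi_j(x,\mathbf 1,\xi)$. This is a function of $x_{\mathrm{pa}(A)}$ with values in $[\delta^k,1]$. It equals $E(R_A\mid X=x)$ when $A$ is ancestral. If $A$ and $A'$ are disjoint and not linked, then
$$
m_{A\cup A'}=m_Am_{A'},\qquad \mathrm{pa}(A)\cap\mathrm{pa}(A')=\emptyset.\tag{4.2}
$$

We build a forest whose roots are the components of $V$. A node that is a cluster is *terminal*. At any other node $C$, let $j_C$ be the last member of $C\setminus\mathrm{An}\{\mathrm{pa}(C)\}$ in a topological order of the indicators. The children of $C$ are the components of $C\setminus\{j_C\}$.

**Lemma 2.** *The terminal nodes are the components of $K$. At a nonterminal node $C$, write $j=j_C$ and $A=\mathrm{An}\{C\cup\mathrm{pa}(C)\}$. Then $A$ and $A\setminus j$ are ancestral, $\mathrm{pa}(C)\subset A\setminus j$, and no member of $A\setminus C$ is linked to $C$.*

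In particular, the forest checks (4.1) in polynomial time.

Partition $[0,1]^{\mathrm{pa}(C)}$ into cubes of side $1/L$. Let $\mathcal S_C$ be the functions that, on each cube, are polynomials of degree at most $\lfloor s\rfloor$ in each coordinate. Let $\mathbf b$ be its orthonormal basis of rescaled Legendre products.

We seek weights $W_C\in\mathcal S_C$, equal to one at terminal nodes, that solve
$$
E\big[\mathbf b\,\{R_{A\setminus j}W_C^--R_AW_C\}\big]=0,\tag{4.3}
$$
where $W_C^-\in\mathcal S_C$ is the product of the weights of the children of $C$. By Lemma 2, the expression in brackets is a function of the observed data. Write $\mathbb P_I$ for the average over a subsample $I$.

**Algorithm 2**

- **Step 1.** Split the sample into disjoint folds of equal size, with $q+1$ folds for each nonterminal node and one further fold $I_*$. Set $\widehat W_C=1$ at terminal nodes.
- **Step 2.** Work upward through the forest. At a node $C$ with folds $I_0,\dots,I_q$, let $\mathbf G$ be a generalized inverse of $\mathbb P_{I_0}(R_A\mathbf b\mathbf b^{\rm T})$. Start from $w_0=0$ and compute
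$$w_l=w_{l-1}+\mathbf b^{\rm T}\mathbf G\,\mathbb P_{I_l}\big[\mathbf b\,\{R_{A\setminus j}\widehat W_C^--R_Aw_{l-1}\}\big],\qquad l=1,\dots,q.$$
Set $\widehat W_C=w_q$.
- **Step 3.** Let $\widehat W$ be the product of the weights at the roots. For a function $h(x_V)$, put $\widehat\theta(h)=\mathbb P_{I_*}(R_V\widehat Wh)$.
- **Step 4.** Given a regression loss $Q_\beta(x_S,x_T)$, let $\widehat\beta$ minimize $\widehat\theta(Q_\beta)$.

### 4.2 Theoretical Property

Let $d$ be the largest $|\mathrm{pa}(C)|$ over nonterminal nodes, or $d=1$ if this is smaller or there are none. We use two conditions.

- **(B1)** $s>d/2$, $L=\lceil N^{2/(2s+d)}\rceil$, and $q$ is a fixed integer larger than $(2s+d)/(2s-d)$.
- **(B2)** The parameter lies in a compact convex set, and $\beta_0$ is bounded away from its boundary. The loss $Q_\beta$ and its first three $\beta$-derivatives are bounded in $C^s$. For a fixed $c_0>0$,
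$$E(Q_\beta-Q_{\beta_0}\mid X_T)\ge0,\qquad E(Q_\beta-Q_{\beta_0})\ge c_0\|\beta-\beta_0\|^2.$$

Condition (B2) concerns only the complete data. It covers least squares and likelihood for correctly specified, smooth, identifiable regressions. Write $\theta(h)=E\{h(X_V)m_K(X)\}$.

**Theorem 3.** *Assume (B1). Uniformly over $\mathcal F_s\times\mathcal M$ and over $h$ in a bounded subset of $C^s$,*
$$
\widehat\theta(h)-\theta(h)=\sum_I(\mathbb P_I-P)\varphi_{I,h}+o_p(N^{-1/2}).\tag{4.4}
$$
*The sum is over the folds, and the $\varphi_{I,h}$ are nonrandom, uniformly bounded functions that may depend on $N$.*

*If (4.1) and (B2) also hold, then with $\mathbf H=\theta(\partial^2_\beta Q_{\beta_0})$,*
$$\widehat\beta-\beta_0=-\mathbf H^{-1}\widehat\theta(\partial_\beta Q_{\beta_0})+o_p(N^{-1/2})=O_p(N^{-1/2}),$$
*uniformly over all mechanisms in $\mathcal M$ and all $f\in\mathcal F_s$ satisfying (B2).*

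**Theorem 4.** *Suppose that (4.1) fails. Then there is a smooth family $\{f_\beta:|\beta|\le2\epsilon\}\subset\mathcal F_s$ with the following properties.*

*(i) $X_T$ is uniform under every $f_\beta$. The negative conditional log-likelihood of $X_S$ given $X_T$ satisfies (B2) at $\beta_0=\pm\epsilon$. The moment $E_\beta\prod_{a\in S\cup T}X_a$ is a nonconstant affine function of $\beta$.*

*(ii) For every $N$ and every estimator,*
$$\sup_{\beta=\pm\epsilon,\ \pi\in\mathcal M}\mathrm{pr}(|\widehat\beta-\beta|\ge\epsilon)\ge1/2.$$

**Remark 3.** The expansion (4.4) gives a uniform normal approximation. Where the variance of $\sqrt N\,\widehat\beta$ stays away from zero, a $t$ interval computed from a fixed number of disjoint subsamples is uniformly valid (Ibragimov and Müller, 2010). The requirement $s>d/2$ agrees with the threshold known under missingness at random when the propensity has no smoothness (Robins et al., 2009). We do not claim that it is minimal for every graph.

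**Remark 4.** Criterion (4.1) always holds for the regression of $X_{V\setminus\mathrm{pa}(K)}$ on $X_{\mathrm{pa}(K)}$, provided the first set is nonempty. The variables of $V$ outside $\mathrm{pa}(K)$ thus act as shadow variables, even if they are themselves nonignorably missing.

## 5 Examples

**One incomplete outcome.** Let $R$ depend on $(Y,U)$ but not on a shadow variable. Then $K=\{Y\}$. The law of the shadow variable given $(Y,U)$ is estimable, whereas the regression of $Y$ on the covariates needs further structure, such as a parametric model. With one indicator the augmented class contains no new mechanisms. When the covariate law is known, $\mathbf S_{\rm eff}$ is the efficient score of Zhao and Ma (2019).

**Finite classical bound, no usable information.** Let $(X_1,X_2)$ be independent of $U$ and bivariate normal, with mean $\beta$, unit variances and known nonzero correlation. Let $R_1$ depend on $(X_2,U)$ and $R_2$ on $(X_1,U)$, with no hidden cause.

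Both propensities are identified. The inverse probability weighted mean is pathwise differentiable, so the classical bound is finite. However, completeness of the normal location family forces $\psi_{\{1\}}=\psi_{\{2\}}=0$ for every $\psi\in\mathcal N_\beta$, and the other two components vanish trivially. Hence $\mathcal I=0$.

Now add an always observed shadow variable $X_3$ that is conditionally $N\{\gamma^{\rm T}(X_{\{1,2\}}-\beta),1\}$, with $\gamma\ne0$ known. Then $R_1R_2\{X_3-\gamma^{\rm T}(X_{\{1,2\}}-\beta)\}$ lies in $\mathcal N_\beta$, and $\gamma^{\rm T}\beta$ has a finite bound.

**Block-parallel models.** Let each $R_j$ depend on all variables other than $X_j$, with no other edges or hidden causes. The joint law is identified for every $k$ (Mohan et al., 2013).

For $k=2$ there are no links, and Theorem 3 applies with $s>1/2$. For $k\ge3$ the set $\{1,2\}$ is a cluster, so not even $E(X_1)$ has a uniformly consistent estimator. The no-self-censoring model contains this model and inherits the conclusion. Some restriction on the form of the mechanism, such as the working models of Malinsky et al. (2022), is therefore unavoidable there.

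**A cycle together with links.** Let $\mathrm{pa}(1)=\{2\}$, $\mathrm{pa}(2)=\{1\}$ and $\mathrm{pa}(3)=\{1,2\}$. All three indicators are connected, but removing index 3 separates the other two. There is no cluster, so smooth moments of the joint law are estimable at rate $N^{-1/2}$ when $s>1$.

## 6 Discussion

Identification does not decide whether the missingness mechanism can be bypassed. What decides it is identification in the augmented class, where indicators that share a continuous parent are confounded. We turned this principle into an exact information bound in Section 3 and into a graphical criterion in Section 4.

Three limitations remain. First, Theorem 2 needs the common covariate, which makes the augmented class convex, and we do not know the exact parametric bound for other graphs. Second, Algorithm 2 is not claimed to be efficient, and we have not studied it numerically.

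Third, our positivity condition permits dropout. Suppose instead that every missingness pattern must have positive probability. Then (4.1) remains sufficient, and it remains necessary when there are no edges between indicators. We make no claim of necessity for other graphs under that stronger condition.

## Appendix

Throughout, $c$ denotes a constant that does not depend on $N$, $f$ or $\pi$.

### A.1 Proof of Lemma 1

Draw independent uniform variables $Z_{a,l}$, $l=1,\dots,L$, and replace $\zeta_a$ by $Z_{a,\lceil LX_a\rceil}$. For each realization of this table, the mechanism belongs to $\mathcal M$.

With probability at least $1-cN^2/L$, no two subjects share a value of $\lceil LX_a\rceil$ for any relevant $a$. On this event, given all the $X$'s, the table entries used are independent and uniform, exactly as under $\pi$. The average of $E_{f,\pi'}G$ over tables is therefore within $cN^2/L$ of $E_{f,\pi}G$. Let $L\to\infty$. ∎

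### A.2 Proof of Theorem 1

Suppose $\omega(0+)>2\epsilon>0$. For each $t>0$ there are two laws in the augmented model that are within $t$ in total variation and whose targets differ by more than $2\epsilon$. Under one of them, the estimator errs by at least $\epsilon$ with probability at least $(1-Nt)/2$. Apply Lemma 1 and let $t\to0$.

Conversely, suppose $\omega(0+)=0$. Partition each axis into $L$ cells, and let $P^L_{f,\pi}$ be the law of $O$ when observed values are recorded only by cell. Let $f_L$ be the cell average of $f$. Then $e_L=\sup_{\mathcal F}\|f-f_L\|_1\to0$.

For $\pi\in\mathcal M$, define $\bar\pi\in\mathcal M^+$ by replacing each $x_a$ with $(\lceil Lx_a\rceil-\zeta_a)/L$. This averages $\mathrm{pr}(R=r\mid x)$ over cells. So $P_{f_L,\bar\pi}$ is $P^L_{f_L,\pi}$ spread uniformly within cells, and
$$
\mathrm{TV}(P_{f,\bar\pi},P_{f',\bar\pi'})\le4e_L+\mathrm{TV}(P^L_{f,\pi},P^L_{f',\pi'}).
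$$

Take $L=\lceil N^{1/(2k)}\rceil$. The empirical cell table has expected total variation error at most $\{(L+1)^k/N\}^{1/2}\to0$. Choose $(\widehat f,\widehat\pi)\in\mathcal F\times\mathcal M$ to minimize the distance to this table, up to $1/N$. The display gives $|\vartheta(\widehat f)-\vartheta(f)|\le\omega\{o_p(1)\}$, uniformly. ∎

### A.3 Proof of Theorem 2

Write $p_0(r\mid x)$ for the mechanism $\pi^0$. By (A3) it is bounded away from zero. Hence $E\psi^2$ is equivalent to $\sum_AE\psi_A^2$, and $\mathcal N_{\beta_0}$ is closed.

**Step 1: directions.** For $\emptyset\ne A\subset M$, let
$$d_A(r)=\prod_{j\in A}(2r_j-1)\prod_{j\in M\setminus A}(1-r_j).$$
Then $\sum_rr_{A'}d_A(r)=1(A'=A)$ for all $A'\subset M$. Let $\mathcal D$ be the linear span of the functions $\Phi(x)d_A(r)$, where $\Phi$ is a product of bounded functions of single coordinates of $x_{(A)}$.

We claim that for each $\Delta\in\mathcal D$ and all small $|\tau|$, the mechanism $p_0+\tau\Delta$ is a finite mixture of members of $\mathcal M(\epsilon)$. By convexity, the directions with this property form a linear space. It is therefore enough to treat $\Delta=\Phi d_A$.

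Write $\Phi=\prod_{j\in\mathrm{An}(A)}\Phi_j(x_{\mathrm{pa}(j)})$. Assign each $i\in\mathrm{An}(A)\setminus A$ to one $j\in\mathrm{An}(A)$ with $i\in\mathrm{rp}(j)$. Let $\kappa_j=(\pi_j^0)^{r_j}(1-\pi_j^0)^{1-r_j}$, and define
$$
z_j=\begin{cases}(2r_j-1)\,\Phi_j\prod_{i\text{ assigned to }j}(r_i-1),&j\in\mathrm{An}(A),\\[2pt]1-r_j-\kappa_j,&j\in M\setminus\mathrm{An}(A).\end{cases}
$$
Each $z_j$ is bounded, sums to zero over $r_j$, and uses only arguments permitted to $R_j$. Since $(2r_i-1)(r_i-1)=1-r_i$,
$$
\Phi d_A=\prod_{j\in\mathrm{An}(A)}z_j\prod_{j\in M\setminus\mathrm{An}(A)}(\kappa_j+z_j)=\sum_{\mathrm{An}(A)\subset J\subset M}\ \prod_{j\in J}z_j\prod_{j\in M\setminus J}\kappa_j.
$$

Fix $J$ and a small $\eta>0$. For any signs $\lambda_j$, replacing $\kappa_j$ by $\kappa_j+\eta\lambda_jz_j$ for $j\in J$ gives a member of $\mathcal M(\epsilon)$. Average over all sign vectors with a prescribed product $\pm1$. Every nonempty proper subproduct of the signs has mean zero, so the average is
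$$p_0\pm\eta^{|J|}E_\xi\prod_{j\in J}z_j\prod_{j\in M\setminus J}\kappa_j.$$
Summing the directions over $J$ proves the claim.

**Step 2: projection.** The direction $\Delta$ has observed-data score $t_\Delta=E(\Delta/p_0\mid O)$. For $\Delta=\Phi d_A$,
$$E(\psi t_\Delta)=E\sum_r\psi\,\Phi\,d_A(r)=E(\psi_A\Phi).$$
Product functions are total in $L^2$. Hence $\psi$ is orthogonal to $\mathcal T=\{t_\Delta:\Delta\in\mathcal D\}$ if and only if $E(\psi_A\mid X_{(A)})=0$ for every $A\ne\emptyset$.

Let $\widetilde{\mathbf S}$ be the residual of $\mathbf S$ after projection onto the closure of $\mathcal T$. Both $\mathbf S$ and the members of $\mathcal T$ have mean zero given $U$, so $\widetilde{\mathbf S}$ does too. Its components with $A\ne\emptyset$ contribute nothing to this conditional mean, which gives $E(\widetilde{\mathbf S}_\emptyset\mid U)=0$. Thus $\widetilde{\mathbf S}\in\mathcal N_{\beta_0}$. Since $\mathcal N_{\beta_0}\perp\mathcal T$, we conclude that $\widetilde{\mathbf S}=\mathbf S_{\rm eff}$.

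**Step 3: lower bound.** Fix $\mathbf e$ with $\mathbf v^{\rm T}\mathbf e\ne0$. By Step 2, we can choose $\Delta\in\mathcal D$ so that $\mathcal J=E(\mathbf e^{\rm T}\mathbf S-t_\Delta)^2$ is positive and arbitrarily close to $\mathbf e^{\rm T}\mathcal I\mathbf e$.

The path $(\beta_0+\tau\mathbf e,\ p_0-\tau\Delta)$ is differentiable in quadratic mean for the observed data, with information $\mathcal J$. Write $E_\tau$ and $\beta_\tau$ for expectations and parameters along it. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that
$$
\sup_{\mathcal H\text{ finite}}\liminf_N\max_{h\in\mathcal H}E_{h/\sqrt N}\,w\{\sqrt N(T_N-\mathbf v^{\rm T}\beta_{h/\sqrt N})\}\ge Ew(\mathbf v^{\rm T}\mathbf e\,Z/\sqrt{\mathcal J}).
$$

By Step 1, for large $N$ each mechanism here is a finite mixture of members of $\mathcal M(\epsilon)$. By (A1), the mixture component can be selected using the variable $\zeta$ attached to the first coordinate of $U$. Replacing $\zeta$ by a step function gives a member of $\mathcal M(\epsilon)$. Lemma 1 therefore bounds each of these risks by $\mathcal R_N(T_N;b,\epsilon)$ for large $b$. Finally, $\sigma^2=\sup_{\mathbf e}(\mathbf v^{\rm T}\mathbf e)^2/\mathbf e^{\rm T}\mathcal I\mathbf e$, which proves (i).

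**Step 4: attainment.** Let $\psi=\mathbf v^{\rm T}\mathcal I^-\mathbf S_{\rm eff}$. Then $E\psi^2=\sigma^2$ and $E(\psi\dot\ell)=\mathbf v$. Take any $\pi_N\in\mathcal M(\epsilon_N)$ and any $\mathbf h_N\to\mathbf h$.

Under $(\beta_0,\pi_N)$, the function $\psi$ has mean exactly zero. The density of $(X,R)$ relative to its law under $(\beta_0,\pi^0)$ tends uniformly to one. So $(\psi,\dot\ell)$ satisfies the Lindeberg condition and has the same limiting covariance as under $\pi^0$.

The complete-data likelihood ratio of $(\beta_0+\mathbf h_N/\sqrt N,\pi_N)$ to $(\beta_0,\pi_N)$ does not involve $\pi_N$, and it is locally asymptotically normal by (A2). Le Cam's third lemma gives $N^{-1/2}\sum_i\psi(O_i)\to N(\mathbf v^{\rm T}\mathbf h,\sigma^2)$ under the former law. A subsequence argument proves (ii). ∎

### A.4 Proof of Lemma 2

A cluster $C'\subset V$ is connected, so it lies in a root. If it lies in a nonterminal node $C$, then $C'\subset\mathrm{An}\{\mathrm{pa}(C)\}$. Hence $j_C\notin C'$, and $C'$ lies in a child of $C$. Every cluster therefore lies in a terminal node. Terminal nodes are clusters and are mutually unlinked, which proves the first statement.

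Let $C$ be nonterminal. The index $j$ is not in $\mathrm{An}\{\mathrm{pa}(C)\}$, so neither is any descendant of $j$. Because $j$ was chosen last, it has no other descendant in $C$. Thus $j$ is an ancestor of no other member of $A$. It follows that $A\setminus j$ is ancestral and contains $\mathrm{pa}(C)$.

By construction, any index in $V\setminus C$ that is linked to $C$ equals $j_{C'}$ for some node $C'$ above $C$. We have $C\subset C'\setminus j_{C'}$ and $\mathrm{pa}(C)\subset\mathrm{pa}(C')$. The preceding paragraph, applied to $C'$, gives $j_{C'}\notin A$. Since $A\subset V$, the proof is complete. ∎

### A.5 Proof of Theorem 3

At a nonterminal node $C$, define
$$F(x_{\mathrm{pa}(C)})=\int f\,m_{A\setminus C}\,dx_{-\mathrm{pa}(C)}.$$
By Lemma 2 and (4.2), $m_{A\setminus C}$ does not depend on $x_{\mathrm{pa}(C)}$. Therefore $\|F\|_{C^s}\le c$ and $F\ge1/c$, *however rough the mechanism is*. Moreover,
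$$
\Gamma:=E(R_A\mathbf b\mathbf b^{\rm T})=\int Fm_C\,\mathbf b\mathbf b^{\rm T},\qquad
\Lambda:=E(R_{A\setminus j}\mathbf b\mathbf b^{\rm T})=\int Fm_{C\setminus j}\,\mathbf b\mathbf b^{\rm T}.
$$

We identify members of $\mathcal S_C$ with their coefficient vectors. These matrices are block diagonal, with one block of fixed size per cube, and their eigenvalues lie in $[1/c,c]$. For such block matrices, the spectral norm is equivalent to the operator norm induced by the supremum norm on $\mathcal S_C$, uniformly in $L$. The Lebesgue projection $\Pi$ onto $\mathcal S_C$ is also bounded in supremum norm.

Consequently (4.3) has the unique solution $W_C=\Gamma^{-1}\Lambda W_C^-$, and by induction $\|W_C\|_\infty\le c$. Let $W$ be the product of the root weights.

**Step 1: bias.** Put $\|u\|_*=\sup\{|\int gu|:\|g\|_{C^s}\le1\}$. We show by induction that
$$
\|m_CW_C-m_{C\cap K}\|_*\le cL^{-s}.\tag{A.1}
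$$
At terminal nodes the left side is zero.

At any other node, let $u=m_CW_C-m_{C\setminus j}W_C^-$. This function is bounded, and (4.3) says that $\int Fb\,u=0$ for every $b\in\mathcal S_C$. If $\|g\|_{C^s}\le1$, then $g/F$ is bounded in $C^s$, so it is uniformly within $cL^{-s}$ of some $b\in\mathcal S_C$. Thus $\|u\|_*\le cL^{-s}$.

By (4.2), $m_{C\setminus j}W_C^-=\prod_im_{C_i}W_{C_i}$, where the children $C_i$ have disjoint parent sets. Replace these factors by $m_{C_i\cap K}$ one at a time. Integrating $g$ against a bounded function of the other coordinates leaves a function of $x_{\mathrm{pa}(C_i)}$ that is bounded in $C^s$. Each replacement therefore costs at most $cL^{-s}$, which proves (A.1).

The same replacement at the roots, with $g=fh$, gives
$$
|E(R_VWh)-\theta(h)|\le cL^{-s}=o(N^{-1/2}).\tag{A.2}
$$

**Step 2: the induction hypothesis.** Let $\rho=(L^d\log N/N)^{1/2}$. By (B1), $\rho\to0$, $\rho^q=o(N^{-1/2})$ and $q\ge2$. Bernstein's inequality and a union bound over the $O(L^d)$ nonzero entries show that the fold versions $\Gamma_I$ and $\Lambda_I$ are within $O_p(\rho)$ of $\Gamma$ and $\Lambda$. In particular, $\mathbf G=\Gamma^{-1}+O_p(\rho)$.

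We prove the following at every node, uniformly over $(f,\pi)$ and over nonrandom $g$ with $\|g\|_\infty\le1$:
$$
\|\widehat W_C-W_C\|_\infty=O_p(\rho),\qquad
\int g(\widehat W_C-W_C)=\sum_I(\mathbb P_I-P)\varphi_{I,g}+o_p(N^{-1/2}).\tag{A.3}
$$
Here the $\varphi_{I,g}$ are nonrandom and bounded by $c$, and the sum is over the folds of $C$ and of the nodes below it. The statement is trivial at terminal nodes.

Property (A.3) passes to products over siblings or over roots. To see this, write
$$\prod_i\widehat W_i-\prod_iW_i=\sum_i(\widehat W_i-W_i)\prod_{l<i}\widehat W_l\prod_{l>i}W_l.$$
Integrated against $g$, the $i$th term is $\int\widehat g_i(\widehat W_i-W_i)$. The function $\widehat g_i$ is independent of $\widehat W_i$, and is uniformly within $O_p(\rho)$ of a bounded nonrandom function $g_i$. Conditioning on $\widehat g_i$ and using (A.3) shows that replacing it by $g_i$ costs $O_p(\rho N^{-1/2})$.

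**Step 3: the induction step.** Let $W^\circ=\Gamma^{-1}\Lambda\widehat W_C^-$, and let $\mathbf K=\mathrm{Id}-\mathbf G\Gamma$, which is $O_p(\rho)$. Define
$$n_l=(\Lambda_{I_l}-\Lambda)\widehat W_C^--(\Gamma_{I_l}-\Gamma)w_{l-1}.$$
The iteration gives $w_l-W^\circ=\mathbf K(w_{l-1}-W^\circ)+\mathbf Gn_l$. Hence $\|w_l-W_C\|_\infty=O_p(\rho)$ for $l\ge1$, and
$$
\widehat W_C-W^\circ=-\mathbf K^qW^\circ+\sum_{l=1}^q\mathbf K^{q-l}\mathbf Gn_l.
$$
The first term is $o_p(N^{-1/2})$.

Put $g_l=(\mathbf K^{q-l}\mathbf G)^{\rm T}\Pi g$, so that $\|g_l\|_\infty=O_p(\rho^{q-l})$. Then
$$
\int g\,\mathbf K^{q-l}\mathbf Gn_l=(\mathbb P_{I_l}-P)\big\{g_l\,(R_{A\setminus j}\widehat W_C^--R_Aw_{l-1})\big\}.
$$
The function in braces is independent of fold $I_l$. By the conditional Chebyshev inequality, the terms with $l<q$ are $O_p(\rho N^{-1/2})$. With the same error, the term $l=q$ equals
$$(\mathbb P_{I_q}-P)\{\widetilde g\,(R_{A\setminus j}W_C^--R_AW_C)\},\qquad\widetilde g=\Gamma^{-1}\Pi g.$$
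Finally,
$$\int g(W^\circ-W_C)=\int\widetilde g\,Fm_{C\setminus j}(\widehat W_C^--W_C^-),$$
which has the required expansion by the product property. This proves (A.3).

**Step 4: conclusion.** We have
$$
\widehat\theta(h)-E(R_VWh)=(\mathbb P_{I_*}-P)(R_VWh)+(\mathbb P_{I_*}-P)\{R_V(\widehat W-W)h\}+\int fm_Vh\,(\widehat W-W).
$$
The middle term is $O_p(\rho N^{-1/2})$, and the last term is covered by the product property. Together with (A.2), this proves (4.4).

Under (4.1), $m_K\ge\delta^k$ is a function of $X_T$. Condition (B2) then gives
$$\theta(Q_\beta-Q_{\beta_0})\ge\delta^kc_0\|\beta-\beta_0\|^2.$$
So $\theta(\partial_\beta Q_{\beta_0})=0$, and the eigenvalues of $\mathbf H$ are at least $2\delta^kc_0$.

Since $|\widehat\theta(h)|\le O_p(1)\|h\|_\infty$, both $\widehat\theta(Q_\beta)$ and $\widehat\theta(\partial_\beta^2Q_\beta)$ are Lipschitz in $\beta$ with $O_p(1)$ constants. By (4.4) they converge uniformly in $\beta$. Thus $\widehat\beta$ is uniformly consistent, and a Taylor expansion of its first-order condition completes the proof. ∎

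### A.6 Proof of Theorem 4

Choose a cluster $C\subset V$ with $\mathrm{pa}(C)\not\subset T$. Note that $C\subset M$ and $\mathrm{pa}(C)\subset D$. For each $a\in D_{l+1}\setminus D_l$, choose an index $\mathrm{ch}(a)\in\mathrm{An}(D_l)$ with $a\in\mathrm{pa}\{\mathrm{ch}(a)\}$.

**Step 1: the densities.** Let $u(t)=\cos2\pi t$ and $v(t)=\sin2\pi t$. For small $\kappa>0$, put
$$
\mu=\frac{1+\kappa v}{1+\kappa},\qquad
\gamma_a=\begin{cases}v,&a\in D_0,\\1-4v/\kappa,&a\in D\setminus D_0.\end{cases}
$$
Direct integration over $[0,1]$ gives
$$
\begin{aligned}
&\textstyle\int u=\int u\mu=\int tu=\int u\gamma_a=0&&\text{for all }a\in D,\\
&\textstyle\int u^2\gamma_a=0,\quad\int tu^2\gamma_a=-1/(6\pi)&&\text{for }a\in D_0,\\
&\textstyle\int u^2\gamma_a=1/2,\quad\int u^2\gamma_a\mu=0&&\text{for }a\in D\setminus D_0.
\end{aligned}
$$

Define
$$\chi=\prod_{a\in\mathrm{pa}(C)}u(x_a),\qquad g=\prod_{a\in D}(u^2\gamma_a)(x_a).$$
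The ratio $g/\chi$ is a trigonometric polynomial. Put $\epsilon=\kappa^{|C|}$ and
$$
f_\beta=(1+\eta g/\chi)(1+\beta\chi)=1+\eta g/\chi+\beta(\chi+\eta g),\qquad|\beta|\le2\epsilon.
$$

Integrating over a coordinate in $\mathrm{pa}(C)\setminus T$ removes $g/\chi$ and $\chi$. Integrating over a coordinate in $S$ removes $g$. So $f_\beta$ integrates to one and $X_T$ is uniform. Taking first $\kappa$ and then $\eta>0$ small ensures that $f_\beta\in\mathcal F_s$.

The moment $E_\beta\prod_{a\in D_0}X_a$ is affine in $\beta$, with slope
$$\eta\,(-6\pi)^{-|D_0|}\,2^{-|D\setminus D_0|}\ne0.$$
The conditional density of $X_S$ given $X_T$ is therefore smooth, positive, and affine and nonconstant in $\beta$. Its Kullback–Leibler divergence is bounded below by a positive multiple of the squared parameter difference. This proves (i).

**Step 2: the mechanisms.** Take a spanning tree of $C$ made of links. Give each edge an independent fair sign, read from a separate binary digit of a variable $\xi_h$ or $\zeta_a$ that is available to both endpoints. Let $\lambda_j$ be the product of the signs on the edges at $j$. For $J\subset C$, the mean of $\prod_{j\in J}\lambda_j$ is one if $J=\emptyset$ or $J=C$, and zero otherwise.

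Factor $\mp\chi=\prod_{j\in C}\chi_j^\pm(x_{\mathrm{pa}(j)})$ with $|\chi_j^\pm|\le1$. For $j\in M$, define
$$
\pi_j^\pm=(1-\kappa)\prod_{i\in\mathrm{rp}(j)}r_i\prod_{a:\,\mathrm{ch}(a)=j}\mu(x_a)\times\Big(\frac{1+\kappa\lambda_j\chi_j^\pm}{1+\kappa}\Big)^{1(j\in C)}.
$$
For small $\kappa$ these mechanisms belong to $\mathcal M^+$. For ancestral $A$,
$$
E^\pm(R_A\mid x)=n_A(x)\{1\mp\epsilon\chi\,1(C\subset A)\},\qquad n_A(x)=c_A\prod_{a:\,\mathrm{ch}(a)\in A}\mu(x_a),
$$
where the constant $c_A$ is the same for both signs.

**Step 3: the observed laws agree.** Let $q_A^\pm$ be the subdensity of $X_A$ on $\{R_A=1\}$ under $(f_{\pm\epsilon},\pi^\pm)$. By inclusion and exclusion, these subdensities determine the law of $O$. Under both mechanisms $R_A=R_{\mathrm{An}(A)}$, so it suffices to compare them for ancestral $A$.

If $C\subset A$, both equal
$$\int(1+\eta g/\chi)(1-\epsilon^2\chi^2)\,n_A\,dx_{-A}.$$

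If $C\not\subset A$, their difference is
$$2\epsilon\int(\chi+\eta g)\,n_A\,dx_{-A}.$$
Since $C\subset\mathrm{An}\{\mathrm{pa}(C)\}$ and $A$ is ancestral, some $a\in\mathrm{pa}(C)$ lies outside $A$. Integration over this $x_a$ removes $\chi n_A$, because $\int u=\int u\mu=0$.

It also follows that $D\not\subset A$. Let $l$ be the least index with $D_l\not\subset A$, and take $a\in D_l\setminus A$.

- If $l=0$, then $n_A$ is free of $x_a$, and $\int u^2\gamma_a=0$.
- If $l>0$, then $\mathrm{ch}(a)\in\mathrm{An}(D_{l-1})\subset A$. So $n_A$ contains the factor $\mu(x_a)$, and $\int u^2\gamma_a\mu=0$.

In either case, integration over $x_a$ removes $gn_A$.

Hence $P_{f_\epsilon,\pi^+}=P_{f_{-\epsilon},\pi^-}$. Under one of the two, $|\widehat\beta-\beta|\ge\epsilon$ with probability at least $1/2$, and Lemma 1 gives (ii).

If there are no edges between indicators, every $\pi_j^\pm$ lies in $[\delta,1-\kappa]$, so all patterns have positive probability. This justifies the claim of necessity in Section 6. ∎

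## References

Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli* 3.

Bhattacharya, R., Nabi, R., Shpitser, I. and Robins, J. M. (2019). Identification in missing data models represented by directed acyclic graphs. *UAI*.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

d'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.

Guo, A. and Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

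Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Malinsky, D., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *J. Amer. Statist. Assoc.* 117.

Mohan, K., Pearl, J. and Tian, J. (2013). Graphical models for inference with missing data. *NeurIPS*.

Morikawa, K., Kano, Y. and Sugasawa, S. (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

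*Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions* (2026). arXiv:2612.11242.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Tchetgen Tchetgen, E. J., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Tian, Q., Zeng, D. and Zhao, J. Identification and efficient estimation in regression analysis with response missing not at random. *Statist. Sinica*, doi:10.5705/ss.202024.0204.

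van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* 24.

Zhao, J. and Ma, Y. (2019). A versatile estimation procedure without estimating the nonignorable missingness mechanism. arXiv:1907.03682.
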